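# The Sequential Subgradient Optimality Conditions from a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar, Wu, Lee and Dinh characterized the minimizers of a cone-constrained convex program on a reflexive Banach space by sequences of ε-subgradients, without a constraint qualification. We give a short direct proof of their theorem under their assumptions: the constraint set and the cone are closed and convex, and the objective and the scalarized constraints are proper, convex and lower semicontinuous. The proof separates one point from one convex set of affine minorants. It needs no conjugate functions, sum rules or perturbation functions, and it gives convergence in norm. Two examples show that neither the lower semicontinuity of the scalarized constraints nor the reflexivity of the decision space can be omitted.

**Key words:** sequential optimality conditions, ε-subdifferentials, affine minorants, separation, convex optimization.

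## 1. Introduction

We study the convex program

$$
(P)\qquad \text{Minimize } f(x)\quad \text{subject to } x\in C,\ \ -g(x)\in S .
$$

Here $C$ is a closed convex subset of a reflexive Banach space $X$, $S$ is a closed convex cone in a Banach space $Z$, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The mapping $g:X\to Z$ is $S$-convex, and $\lambda g:=\lambda\circ g$ is lower semicontinuous for every $\lambda$ in the dual cone $S^+$. Without a constraint qualification, a minimizer of (P) need not have a Lagrange multiplier. Jeyakumar, Wu, Lee and Dinh [12, Theorem 3.2] proved that a limiting multiplier rule nevertheless holds. A feasible point $a\in\operatorname{dom}f$ is a minimizer exactly when there are $\varepsilon_n\ge0$, $\lambda_n\in S^+$ and

$$
u_n\in\partial_{\varepsilon_n}f(a),\qquad v_n\in\partial_{\varepsilon_n}(\lambda_ng)(a),\qquad w_n\in N_C^{\varepsilon_n}(a)
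$$

such that $\varepsilon_n\to0$, $(\lambda_ng)(a)\to0$ and $u_n+v_n+w_n\to0$ in the weak\* topology. Earlier rules of this kind are due to Thibault [13] and to Jeyakumar, Lee and Dinh [11].

The proofs known to us first develop a calculus and then apply it to (P). The proof in [12] computes the epigraph of the conjugate of the indicator of the feasible set by biconjugation. It uses the closure formula for the conjugate of a sum twice, and then rewrites three epigraphs in terms of ε-subdifferentials. An alternative indicated in [12, Remark 3.1] rests on the sum formula of Hiriart-Urruty and Phelps [9]. Boţ, Csetnek and Wanka [3] use conjugate duality to obtain a sequential condition for a general perturbation function, and derive multiplier rules by specializing that function. For systems of convex inequalities, Dinh, Goberna and Volle [5, Lemmas 4.1–4.3 and Proposition 5.2] reach the epigraph form of the condition through the formulas for the conjugates of sums and suprema.

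In this paper we show that no such calculus is needed. We add together affine minorants of $f$, of $\lambda g$ and of the indicator of $C$. If no sequence of these sums tends to the constant $f(a)$, then a separating hyperplane produces a feasible point better than $a$. If some sequence does, then the slopes of the summands are the required ε-subgradients. The separation needs no case distinction: all the sums are at most $f(a)$ at $a$, so the hyperplane can always be taken non-vertical.

The ingredients have a history. Duffin and Jeroslow [6] and Jeroslow [10] used affine minorants to construct limiting Lagrangians in $\mathbb R^n$. The closure property that we establish is of the type of Fan's Farkas lemma [8], and is the property expressed with conjugates in [12, Theorem 3.1]. Tilting a hyperplane is familiar from the proof of the Fenchel–Moreau theorem [4, Theorem 1.11]. Splitting a gap into non-negative terms is also standard; see the proof of [5, Proposition 5.3]. Our contribution is the short route through these ideas. We claim no novelty for the theorem or for its norm-convergent form (compare [3]).

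Section 2 fixes the notation and states the textbook facts that we use. Section 3 contains the proof, two consequences, and examples concerning the hypotheses.

## 2. Preliminaries

All spaces are real, and $X'$ denotes the continuous dual of $X$. The assumptions on (P) listed in Section 1 are in force unless we say otherwise. The lower semicontinuity of the functions $\lambda g$ is assumed in [12, Lemmas 2.1 and 2.2], on which the proof there rests, although it is not repeated in the statement of the theorem. Example 3.1 shows that it cannot be left out. Unlike [12], we do not assume that $Z$ is reflexive.

The *feasible set* is $A=\{x\in C: -g(x)\in S\}$, and the *dual cone* is $S^+=\{\lambda\in Z':\lambda(s)\ge0\ \ \forall s\in S\}$. The $S$-convexity of $g$ means that $tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in S$ for $x,y\in X$ and $t\in[0,1]$. It makes $\lambda g$ convex for each $\lambda\in S^+$. The *indicator* $\delta_D$ of a set $D$ equals $0$ on $D$ and $+\infty$ elsewhere. For a function $h$ that is finite at $a$, and for $\varepsilon\ge0$, the *ε-subdifferential* is

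$$
\partial_\varepsilon h(a)=\{u\in X' : h(x)\ge h(a)+u(x-a)-\varepsilon\ \ \forall x\in X\}.
$$

We put $N_C^\varepsilon(a)=\partial_\varepsilon\delta_C(a)$, and omit $\varepsilon$ when it is $0$.

*Affine* will always mean continuous and affine. The slope of an affine function $p$ is denoted by $\nabla p\in X'$. Since $p(x)=p(a)+\nabla p(x-a)$,

$$
p\le h\ \text{ and }\ h(a)-p(a)\le\varepsilon\quad\Longrightarrow\quad \nabla p\in\partial_\varepsilon h(a). \tag{2.1}
$$

We use the separation theorem and two of its standard consequences.

**PROPOSITION 2.1** (see [7, Chapter I]).

(i) *If $K$ is a non-empty convex subset of a locally convex space and $0\notin\operatorname{cl}K$, then there are a continuous linear functional $\varphi$ and $\eta>0$ such that $\varphi\le-\eta$ on $K$.*

(ii) *A proper lower semicontinuous convex function on a Banach space is the pointwise supremum of its affine minorants.*

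(iii) *For $z\in Z$, $\ \sup_{\lambda\in S^+}\lambda(z)$ equals $0$ if $-z\in S$, and $+\infty$ otherwise.*

Part (iii) is the bipolar theorem for the closed convex cone $S$.

## 3. Sequential Subgradient Conditions by Separation

**THEOREM 3.1.** *Under the standing assumptions on (P), let $a\in A\cap\operatorname{dom}f$. The following are equivalent.*

(a) *The point $a$ is a minimizer of (P).*

(b) *There are $\varepsilon_n\ge0$, $\lambda_n\in S^+$, $u_n\in\partial_{\varepsilon_n}f(a)$, $v_n\in\partial_{\varepsilon_n}(\lambda_ng)(a)$ and $w_n\in N_C^{\varepsilon_n}(a)$ such that*

$$
\|u_n+v_n+w_n\|\to0,\qquad \varepsilon_n\to0,\qquad(\lambda_ng)(a)\to0 .
$$

(c) *Condition (b) holds with weak\* convergence of $u_n+v_n+w_n$ to $0$ in place of norm convergence.*

*Proof.* [(a) ⟹ (b)] Let $M$ be the set of all sums $\ell=p+q+r$ of affine functions such that

$$
p\le f,\qquad q\le\lambda g,\qquad r\le\delta_C\qquad\text{for some }\lambda\in S^+ .
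$$

These conditions are preserved under convex combinations of the quadruples $(p,q,r,\lambda)$, so $M$ is convex. As $p$, $(q,\lambda)$ and $r$ vary independently, Proposition 2.1(ii) and (iii) give

$$
\sup_{\ell\in M}\ell(x)=f(x)+\sup_{\lambda\in S^+}(\lambda g)(x)+\delta_C(x)=f(x)+\delta_A(x)\qquad\forall x\in X. \tag{3.1}
$$

In particular, $M\neq\emptyset$, and $f(a)-\ell(a)\ge0$ for all $\ell\in M$.

We claim that $(0,0)$ is in the norm closure of the convex set $\{(\nabla\ell,\ f(a)-\ell(a)):\ell\in M\}\subset X'\times\mathbb R$. Otherwise, by Proposition 2.1(i) and the reflexivity of $X$, there are $d\in X$, $t\in\mathbb R$ and $\eta>0$ with

$$
\nabla\ell(d)-t\,[f(a)-\ell(a)]\le-\eta\qquad\forall\ell\in M .
$$

The bracket is non-negative, so we may increase $t$ and assume that $t>0$. Division by $t$ gives $\ell(a+d/t)\le f(a)-\eta/t$ for all $\ell\in M$. By (3.1), the point $a+d/t$ is feasible and $f(a+d/t)<f(a)$, which contradicts (a).

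Hence there are $\ell_n=p_n+q_n+r_n\in M$, with associated $\lambda_n\in S^+$, such that $\|\nabla\ell_n\|\to0$ and $\varepsilon_n:=f(a)-\ell_n(a)\to0$. Write

$$
\varepsilon_n=[f(a)-p_n(a)]+[(\lambda_ng)(a)-q_n(a)]+[-r_n(a)]+[-(\lambda_ng)(a)]. \tag{3.2}
$$

All four brackets are non-negative, so each is at most $\varepsilon_n$. The last one shows that $(\lambda_ng)(a)\to0$. By (2.1), the first three show that $u_n=\nabla p_n$, $v_n=\nabla q_n$ and $w_n=\nabla r_n$ satisfy (b).

[(b) ⟹ (c)] Norm convergence implies weak\* convergence.

[(c) ⟹ (a)] For $x\in A$, the sum of the three ε-subgradient inequalities gives

$$
f(x)\ge f(x)+(\lambda_ng)(x)\ge f(a)+(\lambda_ng)(a)+(u_n+v_n+w_n)(x-a)-3\varepsilon_n .
$$

The right-hand side tends to $f(a)$. □

The equivalence of (a) and (c) is [12, Theorem 3.2]. The rest of this section is not needed for its proof.

*Remark 3.1.* Reflexivity was used only to represent the separating functional by a point $d\in X$. If $X$ is an arbitrary Banach space, we can separate in the weak\* topology instead. The same argument then proves that (a) is equivalent to (c) with nets in place of sequences.

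The proof also yields the exact multiplier rule of [12, Theorem 3.4]. Let $h^*(u)=\sup_x\{u(x)-h(x)\}$ denote the conjugate of $h$, and put

$$
E=\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda g)^*+\operatorname{epi}\delta_C^* .
$$

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, suppose that $E$ is norm closed, as it is when it is weak\* closed. Then $a$ is a minimizer of (P) if and only if some $\lambda\in S^+$ satisfies*

$$
0\in\partial f(a)+\partial(\lambda g)(a)+N_C(a)\qquad\text{and}\qquad(\lambda g)(a)=0 .
$$

*Proof.* A pair $(u,\alpha)$ lies in $\operatorname{epi}h^*$ exactly when $u-\alpha\le h$. Thus $E=\{(\nabla\ell,-\ell(0)):\ell\in M\}$. If $a$ is a minimizer, the functions $\ell_n$ found above satisfy $(\nabla\ell_n,-\ell_n(0))\to(0,-f(a))$ in norm. So the constant function $f(a)$ belongs to $M$. For this function all four brackets in (3.2) vanish, and (2.1) applies with $\varepsilon=0$. The converse is Theorem 3.1 with constant sequences. □

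The next two examples show that Theorem 3.1 fails if either of two standing assumptions is removed. Both use the fact that a linear functional that is bounded below is zero. In particular, for linear $h$, the set $\partial_\varepsilon h(0)$ is $\{h\}$ if $h$ is continuous and is empty otherwise.

**EXAMPLE 3.1** (lower semicontinuity of $\lambda g$). Let $X=\ell^2$, let $e$ be a unit vector, and let $g:X\to\mathbb R$ be a discontinuous linear functional with $g(e)=1$. Take $S=\mathbb R_+$, $C=\mathbb Re$ and $f(x)=-\langle e,x\rangle$. Then $A=\{te:t\le0\}$, and $a=0$ is a minimizer. Any sequences as in (c) must have $u_n=f$, $\lambda_n=0$, $v_n=0$ and $w_n(e)=0$. So $(u_n+v_n+w_n)(e)=-1$ for all $n$, and (c) fails.

**EXAMPLE 3.2** (reflexivity of $X$). Let $X=C=\ell^\infty$, $Z=\ell^2$, $S=\{0\}$ and $g(x)=(x_k/k)_{k\ge1}$. Let $f\in X'$ be non-zero and vanish on $c_0$. The only feasible point is $a=0$, so it is a minimizer. Condition (c) would give $\lambda_n\in\ell^2$ with $\lambda_ng\to-f$ pointwise on $\ell^\infty$. Each $\lambda_ng$ is represented by an element of $\ell^1$, and every weakly Cauchy sequence in $\ell^1$ converges weakly [1, Section 2.3]. Hence $f$ would be represented by an element of $\ell^1$. This is impossible for a non-zero functional vanishing on $c_0$. An example with a similar purpose, for asymptotic KKT conditions, is given in [2].

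Finally, we recover the rule for linear equality constraints in [12, Corollary 3.2].

**COROLLARY 3.2.** *Let $X$, $Z$, $C$ and $f$ be as in (P), let $T:X\to Z$ be continuous and linear, and let $a\in C\cap\operatorname{dom}f$ satisfy $Ta=b$. Then $a$ minimizes $f$ over $\{x\in C:Tx=b\}$ if and only if there are $\varepsilon_n\ge0$, $\lambda_n\in Z'$, $u_n\in\partial_{\varepsilon_n}f(a)$ and $w_n\in N_C^{\varepsilon_n}(a)$ such that $\varepsilon_n\to0$ and $\|u_n+w_n-\lambda_nT\|\to0$.*

*Proof.* Apply Theorem 3.1 with $S=\{0\}$ and $g(x)=b-Tx$. Then $S^+=Z'$, $(\lambda g)(a)=0$ and $\partial_\varepsilon(\lambda g)(a)=\{-\lambda T\}$. □
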